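# The Price of Encryption in Dynamic Cache Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet Service Provider (ISP) that caches encrypted content for $P$ Content Providers (CPs) sees which CP suffers a miss, but not which object was requested. This feedback is known to suffice for approaching the best partition of the cache when demand is stationary and miss curves are convex. We ask how much the ISP loses when demand keeps changing and resizing a partition has a cost.

We determine the optimal competitive ratio up to absolute constant factors. In our model each CP caches the top of its own ranking of objects, each miss and each slot added or removed costs one unit, and the workload is fixed in advance. A randomized online ISP with $K\ge 2P$ slots is compared with the best time-varying partition of $K-s$ slots. Let $Q=\min\{P,K/(s+1)\}$. If the ISP sees the rank of every request, the optimal ratio is $\Theta(\log 2Q)$. If it sees only hits and misses, the optimal ratio is (i) $\Theta(P/(s+1)+\log 2Q)$ for independent requests with convex, arbitrarily varying miss curves, and (ii) $\Theta(P/(s+1)+\sqrt Q)$ for arbitrary request sequences. In case (i), for $K\ge P^2$, order $P/\log P$ spare slots are therefore necessary and sufficient to reduce the loss due to encryption to a constant factor. In case (ii) a factor $\Omega(\sqrt P/\log P)$ remains as long as $s+1\le K/P$.

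## I. Introduction

End-to-end encryption prevents an ISP from running a conventional shared cache. Araldo, Dán and Rossi [1] proposed a way around this: the ISP splits its storage among the CPs, each CP manages its own part, and the ISP adjusts the split by watching one miss counter per CP. For stationary demand with strictly convex miss curves, they showed that a stochastic subgradient method converges close to the best partition.

Convergence does not tell us whether such a cache can keep up with one that sees the content. Popularity changes, and the simulations in [1] show that the method can then fall behind an equal split unless its step sizes are reset. Every experiment with the partition also generates traffic, since a slot that changes hands must be filled again. Finally, a CP that runs LRU need not have a convex miss curve.

The underlying difficulty is that a miss does not reveal whether more storage would have prevented it. A CP that needs one more slot and a CP that serves uncacheable traffic can produce identical counters. The ISP can tell them apart only by moving storage, and demand may change while it does so.

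We measure the resulting loss by competitive analysis with spare capacity [2]. The online ISP has $K\ge2P$ slots and may randomize. It pays for misses and for moving slots, on a workload that does not react to its decisions. The benchmark is the best time-varying partition of $K-s$ slots. With $Q=\min\{P,K/(s+1)\}$, we prove that the optimal ratios are as follows, for every $0\le s<K$ (Theor. 12).

| | Independent requests, convex time-varying miss curves | Arbitrary request sequences |
|---|---|---|
| ISP sees the rank of each request | $\Theta(\log 2Q)$ | $\Theta(\log 2Q)$ |
| ISP sees only hits and misses | $\Theta\big(\frac{P}{s+1}+\log 2Q\big)$ | $\Theta\big(\frac{P}{s+1}+\sqrt Q\big)$ |

Without spare slots, encryption raises the ratio from $\log P$ to $P$. Under convexity, one spare slot per CP removes this loss up to a constant factor, however large the cache is and however fast popularity changes. Without convexity, the ratio in a large cache drops only to $\sqrt P$, and it stays there until $s$ reaches order $K/P$.

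After discussing earlier work in Sec. II, we give the model and the algorithm in Sec. III. The upper bounds are proved in Sec. IV and the matching lower bounds in Sec. V. Sec. VI closes with the limits of the results.

## II. Related Work

Content-oblivious partitioning was formulated in [1]. Later work includes utility-based partitioning of LRU caches [3] and reinforcement learning for cache allocation among tenants [4]. These works seek a good operating point for a stochastic demand model. We bound the total cost against a benchmark that may change its partition at any time.

Competitive cache sharing has been studied with much richer information. When each of $P$ processes knows its own future requests and cooperates with the allocator, the ratio $2P+2$ is achievable deterministically [5] and $O(\log P)$ with randomization [6]. Bansal et al. [7] extend this to weighted paging, with an allocator that reads the rank of each requested page.

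The closest work is the online metric allocation problem of Bansal and Coester [8]. There, a divisible resource is spread over $n$ points, and each cost function is revealed in full before the algorithm moves. They obtain the ratio $O(\log n)$ for convex costs on weighted stars, and the deterministic ratio $\Theta(n)$ for non-convex costs on trees. We treat only uniform movement costs, but with one bit of feedback per request in place of the cost function. Binary feedback and a dynamic benchmark also appear in [9], for a queueing model in which reallocation is free and unserved work is carried over. Bandits with movement costs [10] are analyzed through regret against a fixed action. We know of no earlier tight competitive bound for partitioning from hit/miss feedback.

Several of our ingredients come from earlier work. Describing requests by ranks goes back to [11] and is central in [7]. From [8] we take three ideas: to keep eviction weights separate from the allocation, to track an unknown scale with a mismatch potential, and to use the fact that a steep convex cost is expensive for a benchmark that holds less of the resource. Perturbing all CPs simultaneously is the method of [1], which builds on [12]. Eliminating candidates in rounds follows the marking algorithm [13], and our elimination rule is a sequential test in the spirit of [14]. The logarithmic lower bound adapts the classical argument for paging and uniform task systems [13], [15], [16].

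## III. Probe–Cut–Refill Cache Partitioning

### A. System Model and Problem Formulation

Let $P\ge2$, $K\ge 2P$ and $0\le s<K$ be integers, and let
$$\Theta_K\triangleq\Big\{\theta\in\mathbb Z_{\ge0}^P:\ \sum_p\theta_p\le K\Big\},\qquad Q\triangleq\min\Big\{P,\frac K{s+1}\Big\}.$$
We write $z^+=\max\{z,0\}$ and $\log=\log_2$. All constants hidden in asymptotic notation are absolute.

Each CP keeps a ranking of its objects and stores the top $\theta_p$ of them when it has $\theta_p$ slots. The ranking may change over time, but it does not depend on the allocation. Ranking by popularity gives the policy of [1], and ranking by recency gives LRU. Request $t=1,\dots,T$ is a pair $(p_t,r_t)$, consisting of a CP and a rank $r_t\in\{1,\dots,K,\infty\}$. The value $\infty$ stands for all ranks above $K$.

The ISP chooses $\theta(t)\in\Theta_K$ before request $t$ arrives. Its cost is
$$\sum_{t=1}^T\mathbf 1\{r_t>\theta_{p_t}(t)\}+\sum_{t=2}^T\|\theta(t)-\theta(t-1)\|_1. \tag{1}$$
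We do not charge for traffic that a CP generates within its partition to follow its own ranking. After each request, a *content-aware* algorithm learns $(p_t,r_t)$. A *content-oblivious* algorithm learns only $p_t$ and whether the request missed.

We consider two classes of workloads, both independent of the algorithm's random choices.

- An *arbitrary workload* is any fixed sequence of requests.
- A *convex workload* is a sequence of independent random requests whose miss curves $L_{p,t}(z)\triangleq\Pr\{p_t=p,\ r_t>z\}$ are convex on $\{0,\dots,K\}$. Equivalently, $\Pr\{p_t=p,\ r_t=r\}$ is non-increasing over the positive integers $r$. The curves are unknown to the algorithm and may depend on $t$ in any way.

Let $\mathrm{OPT}_s$ be the least expected cost (1) of a deterministic schedule $y(1),\dots,y(T)\in\Theta_{K-s}$. For an arbitrary workload this is the optimum in hindsight. For a convex workload the schedule knows all present and future miss curves, but not the realized requests.

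An algorithm is *$\alpha$-competitive* on a class if its expected cost is at most $\alpha\,\mathrm{OPT}_s+\beta$ on every workload of the class, where $\beta$ depends only on $P,K,s$. The *optimal ratio* is the infimum of such $\alpha$ over randomized algorithms.

**Table I. Main symbols**

| Symbol | Meaning |
|---|---|
| $m$, $S$ | Base allocation and scale of a round (Alg. 1) |
| $c$ | Cut returned by a probe (Alg. 1) |
| $v_p$, $N$ | Truncated share of CP $p$, and normalized total (2) |
| $x$, $d_p$ | Working allocation and test depth (Sec. III-C) |
| $g$, $S_0$ | Overhead and smallest scale (3) |
| $e_p$, $\bar e$, $a_p$ | Excess over the benchmark (4) |
| $Z_p$, $Z$ | Benchmark cost in a round (5) |

### B. The Probe–Cut–Refill (PCR) Algorithm

PCR works in rounds. It keeps a base allocation $m$ and a scale $S$, which estimates how many slots are misplaced. In each round it looks for slots that can be freed, frees them, and hands them out again on demand.

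> **Algorithm 1: PCR.** Start with any $m\in\Theta_K$ with $\sum_p m_p=K$, and with $S=S_0$. Repeat the following round.
>
> 1. *Probe.* If $S\ge K$, declare success with $c=m$. Otherwise run a probe. The probe serves requests until it either *succeeds* and returns a cut $c\in\mathbb Z^P_{\ge0}$, or *fails*, in which case we set $c=0$.
> 2. *Cut.* Set $m_p\leftarrow(m_p-c_p)^+$ for every $p$.
> 3. *Refill.* Use the allocation $m$. After each miss, add one unallocated slot to $m_{p_t}$. Stop at the first miss that finds no unallocated slot.
> 4. *Rescale.* Set $S\leftarrow\max\{S/2,S_0\}$ after a success, and $S\leftarrow2S$ after a failure.

### C. The Probes

We use three probes, which share the following rules. Let
$$v_p\triangleq\min\{m_p,S\},\qquad N\triangleq\frac1S\sum_pv_p,\qquad\text{so that}\quad 1\le N\le\min\{P,K/S\}. \tag{2}$$
A probe keeps a vector $x$, initially $m$, whose entries are only ever *raised*. It fails as soon as $\sum_p(x_p-m_p)\ge S$. This rule takes precedence over all others.

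The two content-oblivious probes proceed in *epochs*. At the start of an epoch some CPs are put *under test*, each with an integer depth $d_p\ge1$. We write $d(B)=\sum_{p\in B}d_p$.

- A CP that is not under test holds $x_p$ slots, and each of its misses raises $x_p$ by one.
- A miss of a CP under test at time $t$ is an *alarm* if $\xi_t\le1/d_p$, where the $\xi_t$ are independent and uniform on $[0,1]$. Its other misses are ignored.
- The test of a CP ends at its alarm, or else at the end of the epoch.

Both probes start with $c=0$ and with the active set $A=\{p:m_p>0\}$.

The first probe is for convex workloads. It places each active CP at random above or below $x_p$. A CP whose alarms come mostly from below has a steep miss curve and is eventually left alone.

> **Algorithm 2: Two-sided probe.** Give every $p\in A$ the level $\ell_p=4$. Repeat:
>
> 1. Let $w_p=2^{\ell_p}v_p$ and $W=\sum_{p\in A}w_p$. If $W\le S$, add $v_p$ to $c_p$ for all $p\in A$ and succeed.
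> 2. Let $d_p=\lceil Sw_p/W\rceil$ for $p\in A$. If some $p\in A$ has $16d_p>m_p$, pick one such $p$, add $m_p$ to $c_p$, remove $p$ from $A$, and return to step 1.
> 3. Let $V=d(A)$, and add $16d_p$ to $c_p$ for all $p\in A$. Draw $B\subseteq A$ with probability $\pi(B)$ proportional to $(d(B)/V-1/4)^+$.
> 4. Run an epoch with all of $A$ under test. The CPs in $B$ are *low* and hold $x_p-16d_p$ slots. The others are *high* and hold $x_p+d_p$ slots.
>    - At a low alarm, decrease $\ell_p$ by 1, and remove $p$ from $A$ if $\ell_p=0$.
>    - At a high alarm, increase $\ell_p$ by 2, and raise $x_p$ by $d_p$.
>
>    The epoch ends when the depths of its alarms sum to at least $V/8$.

Without convexity, a local slope says nothing about the rest of the curve. The second probe instead tests a few CPs at a time, deeply, and at moments that the workload cannot predict.

> **Algorithm 3: Sparse probe.** Repeat:
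>
> 1. Let $n=\sum_{p\in A}v_p/S$. If $n\le256$, set $c_p=v_p$ for all $p\in A$ and succeed.
> 2. Let $d_p=\lceil v_p/\sqrt n\rceil$. Put each $p\in A$ into a new set $B$ independently, with probability $\pi_p=16v_p/(nd_p)\le16/\sqrt n<1$. If $d(B)<2S$, *abort*, which means succeed with the current $c$.
> 3. Run an epoch with the CPs in $B$ under test, each holding $x_p-d_p$ slots. At an alarm of $p$, set $c_p=d_p$ and remove $p$ from $A$. The epoch ends when the depths of its alarms sum to at least $S$.

The third probe reads ranks. It provides the content-aware ratio against which we measure the other two.

> **Algorithm 4: Content-aware probe.** Set $u=v$, and draw independent uniform labels $\lambda_p\in[0,1]$. While $\sum_pu_p>2S$:
>
> 1. Let $X_p=\sum_{q:\lambda_q<\lambda_p}u_q$ and $z_p=\min\{u_p,(S-X_p)^+\}$. Serve the next request $(p,r)$ with the allocation $x-z$.
> 2. If $r>x_p$, raise $x_p$ by one. Otherwise, if $r>x_p-u_p$, decrease $u_p$ by one.
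>
> When the loop ends, succeed with $c=u$.

The parameters are
$$\begin{aligned}
&\text{Alg. 2:}& g&=\log2Q,& S_0&=\max\{s+1,\lceil P/g\rceil\},\\
&\text{Alg. 3:}& g&=\sqrt Q,& S_0&=\max\{s+1,\lceil P/g\rceil\},\\
&\text{Alg. 4:}& g&=\log2Q,& S_0&=s+1.
\end{aligned}\tag{3}$$
Thus $S_0\le K$, and $N\le Q$ in every probe. In Algs. 2 and 3 we also have $P\le gS$. In Alg. 3 this gives $S\ge\sqrt P\ge\sqrt N$.

## IV. Competitive Analysis of PCR

We set up the accounting (Sec. IV-A), check that PCR is well defined (Sec. IV-B), and bound the cost of a round (Sec. IV-C). We then show that the outcome of a probe is reliable unless the benchmark pays (Sec. IV-D), and deduce the competitive ratio (Sec. IV-E).

### A. Preliminaries

Fix a workload and a schedule $y$ that attains $\mathrm{OPT}_s$, which we call the benchmark. To let the last round finish, we append infinitely many requests $(1,\infty)$ and keep $y$ constant after time $T$. The appended requests have convex miss curves.

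Consider a round that consists of the requests $t_0,\dots,t_1$ and starts with $m$ and $S$. Define
$$e_p\triangleq(m_p-y_p(t_0))^+,\qquad\bar e\triangleq\sum_pe_p,\qquad a_p\triangleq\min\{e_p,S\}\le v_p, \tag{4}$$
$$Z_p\triangleq\sum_{t=t_0}^{t_1}\Big(\mathbf 1\{p_t=p,\ r_t>y_p(t)\}+|y_p(t+1)-y_p(t)|\Big),\qquad Z\triangleq\sum_pZ_p. \tag{5}$$
Let $G\triangleq\sum_p\min\{e_p,c_p\}$ be the excess removed by the cut. A prime denotes a value at the start of the next round. In statements about a single round, probabilities and expectations are conditional on the history up to its start.

**Lemma 1.** *Every round satisfies (a) $\bar e'\le\bar e-G+Z$ and (b) $\bar e+Z\ge(s+1)/2$.*

*Proof:* Measured against $y(t_0)$, the excess of CP $p$ after the cut is $(e_p-c_p)^+$. These values sum to $\bar e-G$. A change of $y$ increases the excess by at most its $\ell_1$ norm. A slot given to $p$ in the refill at time $t$ increases the excess only if $m_p\ge y_p(t)$ beforehand. In that case $r_t>m_p\ge y_p(t)$, so the benchmark misses too. This proves (a).

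For (b), note that $\bar e\ge\sum_p(m_p-y_p(t_0))\ge s$. It remains to exclude $\bar e=Z=0$. In that case $y$ is constant and $\bar e'=0$, so $m'\le y$. Since $\sum_pm'_p=K$, we get $m'=y$. But the last request of the round misses under $m'$, which contradicts $Z=0$. ∎

### B. Consistency

**Lemma 2.** *With each probe, PCR uses only allocations in $\Theta_K$. Every round ends almost surely, and the round containing request $T$ contains $O(K^2)$ appended requests in expectation.*

*Proof:* While a probe runs, $\sum_px_p<K+S$.

In Alg. 2 we have $V\ge S$ and $d(B)>V/4$. Until the epoch ends, the low CPs still under test therefore have total depth above $V/8$. The allocation sums to less than $K+S+V-16V/8\le K$. Step 2 makes it non-negative.

In Alg. 3 the CPs still under test have total depth above $S$, and $d_p\le v_p\le x_p$. In Alg. 4 we have $\sum_pz_p=S$ and $z_p\le v_p\le x_p$. So these allocations are feasible too.

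Every appended request is a miss of CP 1. During a probe, if CP 1 is not under test, the request raises $x_1$. A probe has at most $K$ raises. If CP 1 is under test, the request is an alarm with probability at least $1/K$. A CP has at most one alarm in Alg. 3, and at most $K$ high and $2K+4$ low alarms in Alg. 2. The refill takes at most $K+1$ misses. Hence, from any state after time $T$, the round ends within $O(K^2)$ requests in expectation. ∎

### C. Cost of a Round

**Lemma 3.** *The expected cost of a round is $O(gS)$. This holds for Algs. 2 and 3 on both classes of workloads, and for Alg. 4 on arbitrary workloads.*

*Proof:* Returning to $m$ after the probe costs no more than the movement made during the probe. The cut and the refill cost at most $3\|c\|_1+1$. It thus suffices to bound the cost of the probe plus $\|c\|_1$. The case $S\ge K$ is immediate.

Unit raises account for at most $S$ misses and $S$ moves. A CP under test has at most $d_p$ misses in expectation before its test ends.

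*Two-sided probe.* An epoch moves at most $32V$ slots for its tests, has at most $V$ expected misses under test, and adds $16V$ to $\|c\|_1$. Step 1 adds at most $S$ to $\|c\|_1$, and a removal in step 2 adds less than $16d_p$. We must therefore bound the sum of $V$ over epochs and the sum of $d_p$ over removals in step 2.

Let $f(W)=W$ for $W\le S$, and $f(W)=S+S\ln(W/S)$ otherwise. Define
$$F\triangleq f(W)+\sum_{p\in A}\ell_p\ge0.$$
Its initial value satisfies $F_0\le S+S\ln(16N)+4P$. By concavity, $f(\tilde W)-f(W)\le(S/W)(\tilde W-W)$ whenever $W>S$ and $\tilde W\ge0$. Hence a removal in step 2 decreases $F$ by at least $Sw_p/W+1\ge d_p$.

In the same linear bound for an epoch, a low alarm contributes at most $-Sw_p/(2W)-1\le-d_p/2$. A high alarm contributes $3Sw_p/W+2\le5d_p$. Suppose an epoch is completed without failure, and its high alarms have total depth $h$. Then it changes $F$ by at most
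$$5h-\tfrac12(V/8-h)\le 6h-V/16.$$
The values $h$ sum to less than $S$ over completed epochs, since high alarms are raises. Therefore
$$\frac1{16}\sum_{\text{completed epochs}}V+\sum_{\text{removals in step 2}}d_p\le F_0+6S.$$
An epoch interrupted by failure has $V\le S+P$. The total is $O(P+S\log2N)=O(gS)$.

*Sparse probe.* Each draw has $\mathbb E\,d(B)=16S$, so the tests that follow it cost $O(S)$ in expectation. Suppose an epoch reduces $n$ to $\tilde n$. The CPs it removes satisfy
$$\sum v_p/\sqrt n=S(n-\tilde n)/\sqrt n\le2S(\sqrt n-\sqrt{\tilde n}).$$
Each CP is removed at most once, so the depths of all alarms sum to at most $P+2S\sqrt N$. A completed epoch accounts for at least $S$ of this sum. Hence there are at most $1+P/S+2\sqrt N$ draws, and $\|c\|_1\le P+2S\sqrt N+256S$. The total is $O(P+S\sqrt N)=O(gS)$.

*Content-aware probe.* The initial move costs at most $S$, and $\|c\|_1\le2S$. Apart from raises, a miss or a move occurs only at a request that decreases some $u_p$ while $X_p<S$. Such a request costs at most 3, because $z_p$ falls by at most one, no other entry of $z$ falls, and $\sum_qz_q$ is constant.

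On a fixed request sequence, $x$ and $u$ evolve independently of the labels. Let $M=\sum_qu_q>2S$, and recall that every $u_q\le S$. Using $1-\exp(-z)\ge z/2$ on $[0,1]$, we get
$$\mathbb E[\exp(-X_p/S)\mid\lambda_p]\le\exp\Big(-\frac{\lambda_p(M-u_p)}{2S}\Big)\le\exp\Big(-\frac{\lambda_pM}{4S}\Big).$$
Markov's inequality and integration over $\lambda_p$ give $\Pr\{X_p<S\}\le11S/M$. Each decrease lowers $M$ by one. Summing over $2S<M\le NS$ gives $O(S\log2N)=O(gS)$. ∎

### D. Reliability of the Probes

We first show that a probe at too large a scale rarely fails, unless the benchmark pays.

**Lemma 4.** *With each probe, $(S-\bar e)\Pr\{\text{failure}\}\le\mathbb EZ$.*

*Proof:* The deficit $\sum_p(y_p(t)-x_p)^+$ is initially $\bar e+\sum_py_p(t_0)-K\le\bar e$. It grows only when $y$ moves. A raise of $x_p$ by $\delta$ happens only at a request of $p$ with $r_t\ge x_p+\delta$. If the benchmark hits this request, the raise decreases the deficit by $\delta$. Such raises therefore total at most $\bar e$ plus the movement of the benchmark in the round.

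Given the past and the current request, the expected size of a raise is at most 1. So the raises at requests missed by the benchmark have expected total at most the expected number of those requests. A failure requires raises of total size at least $S$, and the claim follows. ∎

The main step is to show that a successful probe rarely overlooks a CP with excess storage. For each probe we prove that
$$\Pr\{\text{success and }c_j<a_j/2\}\le\frac14+\frac{100\,\mathbb EZ_j}{a_j}\qquad\text{for every $j$ with }e_j>0. \tag{6}$$
If $S\ge K$ the event is empty, because $c=m$. We assume $S<K$ below.

**Lemma 5.** *The two-sided probe satisfies (6) on convex workloads.*

*Proof:* Steps 1 and 2 add at least $v_j\ge a_j$ to $c_j$ when they apply to $j$. So, on the event in (6), the level $\ell_j$ reaches 0 while $c_j<a_j/2$.

Let $t^*$ be the first time $t\ge t_0$ with $y_j(t)>y_j(t_0)+e_j/4$, or $\infty$ if there is none. This time is deterministic, and by Markov's inequality
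$$\Pr\{t^*\le t_1\}\le4\,\mathbb EZ_j/e_j. \tag{7}$$

Call an epoch *relevant* if $j\in A$ and $c_j<a_j/2$ after the addition in step 3. This is known before $B$ is drawn. Call an alarm of $j$ *counted* if it occurs before $t^*$ in a relevant epoch. The counted alarms form an initial segment of the alarms of $j$.

Let $M$ start at $(2/3)^4$, and set it to $(2/3)^{\ell_j}$ after each counted alarm. Then $0<M\le1$. If the event in (6) occurs and $t^*>t_1$, the final value of $M$ is 1. We will bound the expectation of this final value.

*The draw is nearly unbiased.* Condition on the history before the draw in a relevant epoch. The normalizing constant of $\pi$ is at least $\sum_{B\subseteq A}(d(B)/V-1/4)=2^{|A|}/4$. Write $B+j$ for $B\cup\{j\}$. For $B\subseteq A\setminus\{j\}$ we obtain
$$0\le\pi(B+j)-\pi(B)\le4\cdot2^{-|A|}d_j/V.$$
Since $V\ge S$, it follows that
$$\sum_{B\subseteq A\setminus\{j\}}\big(\pi(B+j)-\pi(B)\big)\le2d_j/S. \tag{8}$$

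*Low and high can be coupled.* With $x_j$ taken at the start of the epoch, call request $t<t^*$ a *witness* if
$$p_t=j,\qquad x_j-16d_j<r_t\le x_j+d_j,\qquad\xi_t\le1/d_j.$$
Given the drawn set $B$, let $\varphi(B)$ be the probability that the epoch contains a counted alarm. Let $\psi(B)$ be the probability that it contains a witness.

Take $B\not\ni j$ with $\pi(B)>0$. Run the epoch with $B$ and with $B+j$, using the same requests and the same $\xi_t$. Before its alarm, $j$ affects neither $x$ nor the rule that ends the epoch. So the two runs differ only in the allocation of $j$ until $j$ has an alarm in one of them. An alarm in the high position is also an alarm in the low position. A counted alarm in the low position is either a counted alarm in the high position or a witness. Hence
$$\varphi(B+j)\le\varphi(B)+\psi(B+j).$$

Let $\alpha^-$ and $\alpha^+$ be the probabilities of a counted low and a counted high alarm in the epoch. Let $\omega$ be the probability that the epoch contains a witness. With sums over $B\subseteq A\setminus\{j\}$, we use (8) and $\pi(B)\le\pi(B+j)$ to obtain
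$$\alpha^-=\sum_B\pi(B+j)\varphi(B+j)\le\frac{2d_j}S+\sum_B\pi(B)\varphi(B+j)\le\frac{2d_j}S+\alpha^++\omega.$$
A low alarm multiplies $M$ by $3/2$, and a high alarm multiplies it by $4/9$. The expected change of $M$ in the epoch is thus
$$M\Big(\frac{\alpha^-}2-\frac{5\alpha^+}9\Big)\le\frac{d_j}S+\frac\omega2. \tag{9}$$

*The benchmark pays for witnesses.* In a relevant epoch $16d_j<e_j/2$. For $t_0\le t<t^*$ we therefore have
$$x_j-16d_j>m_j-e_j/2=y_j(t_0)+e_j/2\ge y_j(t)+e_j/4.$$
So the interval $(y_j(t),\,x_j-16d_j]$ contains at least $e_j/4$ ranks, and the benchmark misses all of them. By convexity, each of these ranks is at least as likely as each of the $17d_j$ ranks that a witness may have. Requests are independent, so, given the past, request $t$ is a witness with probability at most
$$\frac1{d_j}\cdot17d_j\cdot\frac{L_{j,t}(y_j(t))}{e_j/4}=\frac{68}{e_j}L_{j,t}(y_j(t)).$$
Whether request $t$ belongs to a relevant epoch is determined before it arrives. Summing over $t$, the expected sum of $\omega$ over relevant epochs is at most $68\,\mathbb EZ_j/e_j$.

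Finally, each relevant epoch adds $16d_j$ to $c_j$. The depths $d_j$ of these epochs thus sum to less than $a_j/32\le S/32$, and in particular their number is bounded. Summing (9) and adding (7), the probability in (6) is at most
$$\frac{16}{81}+\frac1{32}+\frac{(34+4)\,\mathbb EZ_j}{e_j}\le\frac14+\frac{38\,\mathbb EZ_j}{a_j}.\qquad∎$$

**Lemma 6.** *The sparse probe satisfies (6) on arbitrary workloads.*

*Proof:* We first bound the probability of an abort. Since $S\ge\sqrt n$, we have $d_p\le S/\sqrt n+1\le2S/\sqrt n$. By the Chernoff bound, a sum of independent $[0,b]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/(8b))$. Here $\mu=16S$, so a draw aborts with probability at most $\exp(-\sqrt n)$. A completed epoch decreases $n$ by at least 1, because $v_p\ge d_p$. Hence
$$\Pr\{\text{abort}\}\le\sum_{i\ge256}\exp(-\sqrt i)<0.01.$$

Next we show that, for every fixed $t$ with $p_t=j$,
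$$\Pr\{j\text{ has an alarm at time }t\text{ in this probe}\}\le16/v_j. \tag{10}$$
Implement the $k$-th draw with independent uniform variables $\eta_{k,p}$, putting an active CP $p$ in $B$ when $\eta_{k,p}\le\pi_p$. Consider an auxiliary run with the same random numbers, in which all requests of $j$ are ignored and the failure and abort rules are disabled. This run need not be feasible. Its epochs and its values of $n$ depend neither on $(\eta_{k,j})_k$ nor on $\xi_t$.

Before its alarm, $j$ can affect the other CPs only by causing a failure or an abort, and both stop the probe. So the real run has the same epochs and the same values of $n$ as the auxiliary run, until $j$ has its alarm or the probe stops. An alarm of $j$ at time $t$ therefore requires that $t$ lies in some epoch $k$ of the auxiliary run, and that $\eta_{k,j}\le\pi_j$ and $\xi_t\le1/d_j$ for the parameters of that epoch. Condition on all random numbers other than $(\eta_{k,j})_k$ and $\xi_t$. The probability of this event is then at most
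$$\frac{\pi_j}{d_j}=\frac{16v_j}{nd_j^2}\le\frac{16}{v_j},$$
which proves (10).

Let $\mathcal T$ consist of the first $\lfloor a_j/100\rfloor$ times $t\ge t_0$ at which the benchmark misses a request of $j$, or of all such times if there are fewer. This set is deterministic. Suppose that the event in (6) occurs, that there is no abort, and that $Z_j\le a_j/100$. Since $v_j\ge a_j$, CP $j$ was removed by an alarm at some time $t$, with depth $d_j<a_j/2$. Then
$$r_t>x_j-d_j>y_j(t_0)+e_j/2\ge y_j(t),$$
so the benchmark misses request $t$. It misses at most $Z_j$ requests of $j$ in the round, so $t\in\mathcal T$. By (10) and Markov's inequality, the probability in (6) is at most $0.01+0.16+100\,\mathbb EZ_j/a_j$. ∎

**Lemma 7.** *The content-aware probe satisfies (6) on arbitrary workloads.*

*Proof:* Let $\mu$ be the total movement of $y_j$ in the round, so that $y_j(t)\le m_j-a_j+\mu$ throughout. A request that decreases $u_j$ from a value at most $a_j-\mu$ has $r_t>x_j-u_j\ge y_j(t)$, so the benchmark misses it. Since $u_j$ starts at $v_j\ge a_j$, a successful probe returns $c_j\ge a_j-Z_j$. The probability in (6) is thus at most $\Pr\{Z_j>a_j/2\}\le2\,\mathbb EZ_j/a_j$. ∎

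### E. Competitive Ratio

**Theorem 8.** *With the parameters (3), PCR is*

- *(a) $O\big(P/(s+1)+\log2Q\big)$-competitive on convex workloads with the two-sided probe;*
- *(b) $O\big(P/(s+1)+\sqrt Q\big)$-competitive on both classes with the sparse probe;*
- *(c) $O(\log2Q)$-competitive on both classes with the content-aware probe.*

*In (a) and (b) the algorithm uses only the sequence of CPs that suffer misses.*

*Proof:* In (b) and (c) it suffices to treat arbitrary workloads. For a convex workload we can then condition on the realized requests, since the expected optimum in hindsight is at most $\mathrm{OPT}_s$.

Fix a round. Let $q$ be its success probability, and let $U=\mathbb E[G+Z]$. Call the round *growing* if $q<1/3$ and $S\le2\bar e$. We claim that every round that is not growing satisfies
$$\min\{\bar e,S\}\le1200\,U. \tag{11}$$
If $q\ge1/3$, then (6) and $\sum_ja_j\ge\min\{\bar e,S\}$ give
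$$\mathbb EG\ge\sum_{j:e_j>0}\frac{a_j}2\Big(\frac13-\frac14-\frac{100\,\mathbb EZ_j}{a_j}\Big)\ge\frac{\min\{\bar e,S\}}{24}-50\,\mathbb EZ.$$
If $q<1/3$ and $S>2\bar e$, then Lemma 4 gives $\mathbb EZ\ge S/3$. In both cases (11) follows.

Now let $\Delta=\mathbb E|S'-4\bar e|-|S-4\bar e|$. We claim that every round satisfies
$$S+2\Delta\le C\Big(1+\frac{S_0}{s+1}\Big)U \tag{12}$$
for an absolute constant $C$. There are three cases.

1. *The round is growing.* Then $S'\le4\bar e$ and $\mathbb ES'\ge\frac23\cdot2S+\frac13\cdot\frac S2=\frac32S$. Hence $\Delta\le-S/2$.
2. *$S\ge8\bar e$ and $S>S_0$.* Then $S'\ge4\bar e$, so $\Delta=-S/2+\frac32S(1-q)$. Lemma 4 gives $(1-q)S/2\le U$. Hence $S+2\Delta\le6U$.
3. *Neither of these holds.* We use $\Delta\le S$ and (11). If $S<8\bar e$, then $S\le9600\,U$. Otherwise $S=S_0\ge8\bar e$, so $\bar e\le1200\,U$. Lemma 1(b) then gives $(s+1)/2\le1201\,U$, and so $S\le2402\,S_0U/(s+1)$.

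This proves (12).

We sum over the rounds that start by time $T$. There are at most $T$ of them, and whether a round is included is known at its start. Since $0\le\bar e\le K$, Lemma 1(a) gives
$$\sum G\le K+\sum Z,\qquad\sum|\bar e'-\bar e|\le K+2\sum Z.$$
In the first round $|S-4\bar e|\le4K$, so telescoping yields
$$\sum\big(|S'-4\bar e|-|S-4\bar e|\big)\ge-4K-4\sum|\bar e'-\bar e|\ge-8K-8\sum Z.$$
By Lemma 2, $\mathbb E\sum Z\le\mathrm{OPT}_s+O(K^2)$. Taking expectations in (12) and summing, we obtain
$$\mathbb E\sum S=O\Big(1+\frac{S_0}{s+1}\Big)\cdot(\mathrm{OPT}_s+K^2).$$
By Lemma 3, the competitive ratio is $O(g+gS_0/(s+1))$. Substituting (3) gives the three bounds. ∎

## V. Optimality

We now show that all bounds in Theor. 8 are tight. After describing the method (Sec. V-A), we obtain the terms $\log Q$, $P/(s+1)$ and $\sqrt Q$ from three constructions (Secs. V-B to V-D), and combine them (Sec. V-E).

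### A. Phased Workloads

Every algorithm has ratio at least 1, as is seen by repeating the request $(1,\infty)$. We may therefore assume that the bound to be proved exceeds any fixed constant.

Following Yao's principle [17], we concatenate many independent *phases*, each with a random hidden parameter. Suppose some schedule in $\Theta_{K-s}$ has expected cost at most $C_{\rm off}$ per phase, while every online algorithm has expected cost at least $C_{\rm on}$ per phase. Letting the number of phases grow shows that the ratio is at least $C_{\rm on}/C_{\rm off}$.

Within a phase we fix the earlier phases and the algorithm's random numbers, so the algorithm is deterministic. We may also *charge* each request its miss probability given the allocation and the hidden parameter, in place of the actual miss. This leaves the expected cost unchanged. A lower bound for convex workloads also holds for arbitrary ones, by the conditioning argument at the start of the proof of Theor. 8.

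Two constructions use the following setup. Assume $Q\ge16$, and use only $n=\lfloor Q/4\rfloor$ CPs, so that $4n(s+1)\le K$. Given a positive integer $D$ with $2s\le D<4(s+1)$, choose integers $b_1,\dots,b_n\ge D+1$ with sum $K-s+D$. Each $b_p$ is then at most $K$. Let $y^j\in\Theta_{K-s}$ be the vector $b$ with coordinate $j$ decreased by $D$. Moving between two such vectors costs at most $2D$. Every $\theta\in\Theta_K$ satisfies
$$\sum_{p\le n}(b_p-\theta_p)^+\ge D-s\ge D/2. \tag{13}$$

### B. Unknown Future

**Proposition 9.** *On convex workloads every algorithm, even a content-aware one, has ratio $\Omega(\log2Q)$.*

*Proof:* Take $D=2(s+1)$. The hidden parameter is a uniform ordering $\sigma_1,\dots,\sigma_n$ of the CPs. For $i=1,\dots,n-1$, step $i$ consists of $nKD$ independent requests. Each has a CP $p$ uniform on $\{\sigma_1,\dots,\sigma_i\}$ and a rank uniform on $\{1,\dots,b_p\}$. The allocation $y^{\sigma_n}$ never misses, so $C_{\rm off}=2D$.

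Call an allocation used in step $i$ *good* if it gives at least $b_p$ slots to each $p\in\{\sigma_1,\dots,\sigma_i\}$. Any other allocation is charged at least $1/(nK)$ per request. A step with no good allocation is thus charged at least $D$.

Let $i\le n-2$, and suppose step $i$ uses a good allocation. Let $\theta$ be the first one. By (13), the values $\min\{D,(b_p-\theta_p)^+\}$ of the remaining $n-i$ CPs sum to at least $D/2$. Given the history, $\sigma_{i+1}$ is uniform among these CPs. Steps $i$ and $i+1$ together cost at least the value for $p=\sigma_{i+1}$, either through movement or because step $i+1$ has no good allocation.

In all cases, steps $i$ and $i+1$ have expected cost at least $D/(2(n-i))$. Summing over $i$ counts each step at most twice, so we may take $C_{\rm on}=\frac D4\sum_{k=2}^{n-1}1/k$. ∎

### C. Few Spare Slots

**Proposition 10.** *On convex workloads every content-oblivious algorithm has ratio $\Omega(P/(s+1))$.*

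*Proof:* Form $\gamma=2(s+1)$ groups of $k=\lfloor P/\gamma\rfloor$ CPs each, and ignore the other CPs. We may assume $k\ge16$. Since $K\ge2P$, we can choose integers $b_p\ge2$ for these CPs with sum $K+s+2$. Each $b_p$ is then at most $K$.

In each group $i$, choose a hidden member $j_i$ uniformly and independently. Let $y_p=b_p-1$ for hidden members and $y_p=b_p$ for the others, so that $\sum_py_p=K-s$. A phase consists of $2P^2K$ independent requests. Each has a uniform CP $p$ and rank $\lceil\zeta_ty_p\rceil$, with $\zeta_t$ uniform on $(0,1]$. The allocation $y$ never misses, so $C_{\rm off}=2\gamma$. We show that $C_{\rm on}=\Omega(P)$.

Unless $\theta(t)\ge y$ componentwise, request $t$ misses with probability at least $1/(PK)$. If $\Pr\{\theta(t)\ge y\}<1/2$ for every $t$ in the phase, the expected cost is at least $P$. Otherwise, fix $t$ with $\Pr\{\theta(t)\ge y\}\ge1/2$.

Call group $i$ *solved* if $j_i$ is its one and only member $p$ with $\theta_p(t)<b_p$. We always have $\sum_p(b_p-\theta_p(t))^+\ge s+2$. So, when $\theta(t)\ge y$, more than $\gamma/2$ groups are solved. The expected number of solved groups is therefore at least $\gamma/4$.

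Let $X_i$ be the number of misses of group $i$ in the phase before time $t$, and let $h=\lfloor k/16\rfloor$. Consider a reference run with the same random choices, except that requests of $j_i$ have rank $\lceil\zeta b_{j_i}\rceil$ in place of $\lceil\zeta y_{j_i}\rceil$. This run is independent of $j_i$. Its ranks differ from the real ones only for $j_i$, and they are never smaller. So the two runs agree until the first miss of $j_i$ in the reference run.

With probability at most $h/k$, CP $j_i$ suffers one of the first $h$ misses of group $i$ in the reference run. If it does not, and $X_i<h$, then the two runs use the same $\theta(t)$. In that case the group is solved only if $j_i$ equals a member determined by the reference run, an event of probability at most $1/k$. Thus
$$\Pr\{\text{group $i$ is solved and }X_i<h\}\le(h+1)/k\le1/8.$$
It follows that $\sum_i\Pr\{X_i\ge h\}\ge\gamma/8$. The expected number of misses is at least $\gamma h/8=\Omega(P)$. ∎

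### D. Non-Convex Miss Curves

In the next construction all CPs respond identically to a small reduction of their storage. Only a large reduction, which is expensive to try, reveals the one CP that can give up many slots.

**Proposition 11.** *On arbitrary workloads every content-oblivious algorithm has ratio $\Omega(\sqrt Q)$.*

*Proof:* Use the setup of Sec. V-A, and let $k=\lfloor\sqrt n\rfloor$. If $s<k$, then $P/(s+1)\ge\sqrt Q$ and Prop. 10 applies. Otherwise let $d=\lceil s/k\rceil$ and $D=2kd$, so that $2s\le D<4s$.

The hidden parameter is a uniform $j\in\{1,\dots,n\}$. A phase has $H=nkD$ independent requests, each with a uniform CP $p$. With probability $1/k$ the rank is $b_p$. Otherwise it is $b_p-d$ if $p\ne j$, and $b_j-D$ if $p=j$. Every realization is an arbitrary workload. The allocation $y^j$ has $H/(nk)=D$ expected misses, so $C_{\rm off}=3D$.

Call CP $p$ *deep* at time $t$ if $\theta_p(t)<b_p-d$. We use two facts.

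(i) *If $j$ is not deep at time $t$, request $t$ is charged at least $1/n$.* If another CP is deep, all its requests miss. If no CP is deep, each term in (13) is at most $d$, so at least $k$ CPs have $\theta_p(t)<b_p$. Each of them contributes $1/(nk)$.

(ii) *Every CP that is deep at some time in the phase accounts for cost at least $d$.* If it also holds at least $b_p$ slots at some time in the phase, its allocation moves by more than $d$. If it never does, its requests of rank $b_p$ are charged $H/(nk)=D\ge d$ in total.

Consider a reference run with the same random choices, in which the rank $b_j-D$ is replaced by $b_j-d$. This run is independent of $j$. Both ranks are hits while $j$ is not deep. So the two runs use the same allocations up to and including the first time at which $j$ is deep.

Number the requests of the phase $1,\dots,H$. Let $\tau$ be the first time by which at least $n/2$ different CPs have been deep in the reference run, with $\tau=H+1$ if there is none. With probability at least $1/2$, CP $j$ is not deep before $\tau$ in the reference run. In that case the allocations of the two runs agree through time $\min\{\tau,H\}$.

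If $\tau\le H$, then (ii) gives cost at least $nd/2=nD/(4k)\ge kD/4$. If $\tau=H+1$, then (i) gives cost at least $H/n=kD$. Hence we may take $C_{\rm on}=kD/8$, and the ratio is at least $k/24$. ∎

### E. The Price of Encryption

**Theorem 12.** *Let $P\ge2$, $K\ge2P$, $0\le s<K$ and $Q=\min\{P,K/(s+1)\}$. In the model of Sec. III-A, the optimal randomized competitive ratio against $\mathrm{OPT}_s$ is*

- *(a) $\Theta\big(P/(s+1)+\log2Q\big)$ for content-oblivious algorithms on convex workloads;*
- *(b) $\Theta\big(P/(s+1)+\sqrt Q\big)$ for content-oblivious algorithms on arbitrary workloads;*
- *(c) $\Theta(\log2Q)$ for content-aware algorithms on either class.*

*Proof:* The upper bounds are Theor. 8. The lower bounds follow from Props. 9 and 10 for (a), from Props. 10 and 11 for (b), and from Prop. 9 for (c). ∎

Define the *price of encryption* on a class of workloads as the optimal content-oblivious ratio divided by the optimal content-aware ratio.

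**Corollary 13.** *Under the assumptions of Theor. 12:*

- *(a) If $K\ge P^2$, the price of encryption on convex workloads is $\Theta\big(1+\frac P{(s+1)\log P}\big)$. It is thus $O(1)$ exactly when $s+1=\Omega(P/\log P)$.*
- *(b) If $s+1\le K/P$, the price of encryption on arbitrary workloads is $\Theta\big(\frac{P/(s+1)+\sqrt P}{\log P}\big)$.*

*Proof:* We have $Q=P$ in (b), and also in (a) when $s+1\le P$. When $s+1>P$, the term $P/(s+1)$ is below 1, and the price in (a) is $\Theta(1)$. ∎

The bounds also compare encrypted caching with a conventional shared cache. Suppose the CPs have disjoint catalogs and rank their objects by recency. An unencrypted LRU cache of $K-s$ slots, shared by all CPs, always holds a top segment of each CP's ranking. It therefore defines a schedule in $\Theta_{K-s}$ whose movement is at most 2 per miss. By Theor. 8(b), on every fixed request sequence the expected cost of PCR with the sparse probe is at most $O(P/(s+1)+\sqrt Q)$ times the number of misses of that cache, plus an additive constant.

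## VI. Conclusion

We have determined, up to constant factors, the competitive ratio of cache partitioning from hit/miss feedback. For independent requests with convex miss curves, a small reserve of slots makes this feedback as good as seeing the ranks, even when popularity changes arbitrarily. For arbitrary request sequences in a large cache, the same reserve leaves a ratio of order $\sqrt P$, against $\log P$ for an ISP that sees the ranks.

These are worst-case multiplicative guarantees with unoptimized constants. They do not imply that PCR converges to the best partition under stationary demand, which is the type of guarantee sought in [1]. They also assume that the ISP can react to individual misses and that the workload does not react to the allocation. CPs that manipulate their counters, and CPs with different miss costs, remain to be treated.
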